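\documentclass[twocolumn,10pt]{article}
\usepackage[letterpaper,total={7in,8.9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{{\rm d}}
\newcommand*{\QEDS}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{An Exact Identifiability Test for\\ Analytic Differential-Algebraic Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\twocolumn[
\begin{@twocolumnfalse}
\maketitle
Before the parameters of a model are estimated, one should know whether the measurements determine them. For differential-algebraic equations (DAEs), this is usually examined through the rank of the differentiated equations. Such tests can be inconclusive, and at singular states they can give the wrong answer. This work proves a necessary and sufficient condition for the local identifiability of real analytic DAEs, with smooth solutions observed over arbitrarily short intervals. The condition involves finitely many derivatives of the equations and is valid at every consistent initial state. It requires no assumption on the index, on constant ranks, or on uniqueness of solutions. For polynomial models with real algebraic data, it makes local and global identifiability at a given state decidable, although the number of derivatives cannot be bounded in terms of dimensions and degrees. When solutions are unique, we further show that $n_1+p-1$ differentiations settle the rank test on an open dense set of consistent points, where $n_1$ counts the differential variables and $p$ the parameters. This order is sharp. On that set the rank test is sufficient for local identifiability, and it is also necessary if the differentiated model equations have a Jacobian of full row rank.
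\vspace{1cm}
\end{@twocolumnfalse}
]

\section{Introduction}

Differential-algebraic equations (DAEs) describe circuits, mechanisms, and reaction networks in the variables in which their physical laws are written \cite{KM}. Their solutions obey hidden constraints, which are exposed by differentiating the equations. The resulting \textit{derivative array} \cite{CG} underlies much of DAE theory, usually together with the hypothesis that certain Jacobians have constant rank. Where this hypothesis fails, solutions may branch or cease to exist, and their Taylor series may diverge. It is then unclear what a finite array says about actual trajectories.

The same difficulty affects identifiability. For ordinary differential equations (ODEs), rank conditions characterize local identifiability at generic points \cite{HK,Sedoglavic}, and generic global identifiability of rational models is decidable \cite{HOPY}. For nonlinear DAEs, there are sufficient conditions under constant-rank hypotheses \cite{Terrell,Gerdin}. There are also differential-algebraic criteria for generic solutions \cite{DF,LG}, recently applied to index-1 power system models \cite{KN}. Our starting point is the test of Montanari, Lamoline, Bereza, and Gon\c{c}alves \cite[Theorem 2]{MLBG}. It concludes local identifiability when the Jacobian of the differentiated model and output satisfies a rank condition for some number of differentiations. That condition is not necessary, no bound on the number of differentiations is proved, and sufficiency needs a regularity hypothesis (Section~\ref{ex.singular}).

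This leaves two questions. Can identifiability at an \textit{arbitrary} initial state be read from finitely many derivatives of the equations? When is the rank test conclusive, and at which order can it be stopped?

We address both questions for real analytic models. First, we prove that a derivative array of finite order determines the consistent initial states up to closure (Section~\ref{sec.cons}). From this we derive a necessary and sufficient identifiability condition at every consistent state, a H\"older stability estimate, and a decision procedure for polynomial models with real algebraic data (Section~\ref{sec.idft}). For models with unique solutions, we then find the sharp order of the rank test at generic points, and we prove its necessity there under a full-row-rank condition (Section~\ref{sec.generic}). Examples illustrate the results and the role of the hypotheses (Section~\ref{sec.ex}).

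The closest mathematical precedent is due to Denef and Lipshitz \cite{DL} (see also Ref.~\cite{PR}). For differential equations that are polynomial in the unknowns, they proved that approximate solutions of all orders yield a formal power series solution, also over $\R$. They also proved that the existence of such a solution is decidable when the coefficients are rational. Local identifiability asks for more, since a single order must work for competing parameters arbitrarily close to the true one. We obtain this uniformity, allow analytic nonlinearities, and produce actual trajectories. Our proof borrows from Ref.~\cite{DL} the idea of avoiding integer roots of an indicial polynomial, and from Ref.~\cite{BDLD} the use of ultrafilters. Trajectories come from a theorem of Kuznetsov and Malgrange \cite{Kuz,Mal}; see Ref.~\cite{vdP} for related lifting results.

\medskip\noindent
\textbf{Notation.}
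Bold letters denote vectors, and $\bm x^{(j)}$ is the $j$th time derivative. We write $\bm G_{\bm a}=\partial\bm G/\partial\bm a$, $\col(X)$ for the column space of a matrix, and $\overline S$ for the closure of a set. A box is a product of intervals. Formal power series and Laurent series over a field $\FF$ are denoted by $\FF[[t]]$ and $\FF((t))$, and $\ord$ is the lowest exponent of a series. Empty blocks are allowed, and an empty determinant equals $1$.

\section{Consistency of Descriptor Systems}
\label{sec.cons}

Consider the descriptor system
\begin{equation}
\dot{\bm x}_1=\bm f_1(\bm x),\qquad 0=\bm f_2(\bm x),
\label{eq.dae}
\end{equation}
with an initial constraint $\bm\gamma(\bm x(0))=0$. Here $\bm x=(\bm x_1,\bm x_2)\in\R^{n_1}\times\R^{n_2}$ ranges over an open box $\mathcal X$, and $\bm f_2$ and $\bm\gamma$ have any number of components. An implicit model takes this form once its derivatives are named as algebraic variables. Known analytic inputs are included through a clock variable.

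\begin{assum}\label{as}
Either the box is bounded and the functions defining the model are real analytic on a neighborhood of its closure, or these functions are polynomials and the box is arbitrary.
\end{assum}

For local questions, any analytic model satisfies Assumption~\ref{as} on a small box. We call a problem \textit{algebraic} if its functions are polynomials and all its numerical data (coefficients, finite endpoints of the box, and any specified point) are real algebraic numbers.

\begin{defn}
A solution is a $C^\infty$ function satisfying Eq.~\eqref{eq.dae} on some interval $[0,T]$, $T>0$. A state $\bm x_0\in\mathcal X$ is consistent if $\bm\gamma(\bm x_0)=0$ and a solution starts at $\bm x_0$. The set of consistent states is $\LL$.
\end{defn}

Put $\bm F=(\bm F_1,\bm f_2)$, where $\bm F_1=\dot{\bm x}_1-\bm f_1$. The derivative array of order $k$ is
\begin{equation*}
\bar{\bm F}_k(\bm z)=\Big(\bm F,\frac{\dd\bm F}{\dd t},\ldots,\frac{\dd^k\bm F}{\dd t^k}\Big),
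\end{equation*}
where the entries of $\bm z=(\bm x,\dot{\bm x},\ldots,\bm x^{(k+1)})$ are independent unknowns. Let $\LL_k$ consist of the states $\bm x\in\mathcal X$ with $\bm\gamma(\bm x)=0$ that extend to a real zero $\bm z$ of $\bar{\bm F}_k$. Then $\LL\subseteq\LL_{k+1}\subseteq\LL_k$.

\begin{thm}\label{thm.cons}
{\normalfont\textbf{(Consistency of analytic DAEs)}}
Under Assumption~\ref{as}, there is an integer $k^*$ such that
\begin{equation*}
\LL\subseteq\LL_k\subseteq\overline{\LL}\quad\text{for all }k\ge k^*.
\end{equation*}
For algebraic problems, an algorithm computes such a $k^*$.
\end{thm}

\noindent\textit{Proof sketch.}
We cover the approximate solutions of high order by finitely many families. In each family, the DAE reduces to a square system whose Taylor recursion can be continued indefinitely from a dense set of initial data. The resulting formal solutions are Taylor series of smooth ones. The complete proof is in the Appendix. \QEDS

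\begin{rem}
The closure cannot be omitted, because the sets $\LL_k$ may decrease strictly forever (Section~\ref{ex.singular}).
\end{rem}

\section{Identifiability of Descriptor Systems}
\label{sec.idft}

We now add parameters $\bm\theta\in\R^p$, $p\geq1$, and an output:
\begin{equation}
\dot{\bm x}_1=\bm f_1(\bm x,\bm\theta),\quad 0=\bm f_2(\bm x,\bm\theta),\quad \bm y=\bm h(\bm x,\bm\theta).
\label{eq.model}
\end{equation}
The pair $(\bm x,\bm\theta)$ ranges over an open box $\mathcal B$, and it is called consistent if a solution starts from it. Prior knowledge is represented by a function $\bm s(\bm x,\bm\theta)$ whose initial value is known. Thus $\bm s=\bm x$ describes a known initial state, and $\bm s=0$ an unknown one. Assumption~\ref{as} now refers to $\mathcal B$, $\bm f_1$, $\bm f_2$, $\bm h$, and $\bm s$.

\begin{defn}\label{def.id}
Let $(\bm x_0,\bm\theta_0)$ be consistent. A pair $(\tilde{\bm x},\tilde{\bm\theta})\in\mathcal B$ is indistinguishable from it if $\bm s(\tilde{\bm x},\tilde{\bm\theta})=\bm s(\bm x_0,\bm\theta_0)$ and the two pairs admit solutions whose outputs agree on some interval $[0,T]$, $T>0$. Let $\Sigma$ be the set of such pairs. The system is locally identifiable at $(\bm x_0,\bm\theta_0)$ if $\tilde{\bm\theta}=\bm\theta_0$ on $\Sigma\cap\mathcal U$ for some neighborhood $\mathcal U$ of $(\bm x_0,\bm\theta_0)$. It is globally identifiable there if one can take $\mathcal U=\mathcal B$.
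\end{defn}

For $\bm s=\bm x$ and unique solutions, this is \cite[Definition 4]{MLBG}, with the outputs compared on arbitrarily short intervals. The length of the interval is immaterial when the outputs are analytic in time.

Let $\bar{\bm H}_k$ collect $\bm h$ and its first $k$ time derivatives, with $\bm\theta$ held constant. We compare two copies of the model through the residual
\begin{equation*}
\bm\Lambda_k(\bm z,\tilde{\bm z},\tilde{\bm\theta})=
\begin{bmatrix}
\bar{\bm F}_k(\bm\theta_0,\bm z)\\
\bar{\bm F}_k(\tilde{\bm\theta},\tilde{\bm z})\\
\bar{\bm H}_k(\tilde{\bm\theta},\tilde{\bm z})-\bar{\bm H}_k(\bm\theta_0,\bm z)\\
\bm s(\tilde{\bm x},\tilde{\bm\theta})-\bm s(\bm x_0,\bm\theta_0)
\end{bmatrix},
\end{equation*}
where the first block of $\bm z$ is fixed at $\bm x_0$ and the first block of $\tilde{\bm z}$ is $\tilde{\bm x}$. Forming $\bm\Lambda_k$ requires only symbolic differentiation. Our main result is the following.

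\begin{thm}\label{thm.main}
{\normalfont\textbf{(Identifiability of analytic DAEs)}}
Suppose Assumption~\ref{as} holds, and let $(\bm x_0,\bm\theta_0)$ be any consistent pair. There is an integer $k^*$ such that, for every $k\ge k^*$, the following statements are equivalent:
\begin{enumerate}
\item system \eqref{eq.model} is locally identifiable at $(\bm x_0,\bm\theta_0)$;
\item there is a neighborhood $\mathcal U$ of $(\bm x_0,\bm\theta_0)$ such that every real zero of $\bm\Lambda_k$ with $(\tilde{\bm x},\tilde{\bm\theta})\in\mathcal U$ has $\tilde{\bm\theta}=\bm\theta_0$;
\item there is a neighborhood $\mathcal U$ of $(\bm x_0,\bm\theta_0)$ such that, for each $b>0$, some $C,\alpha>0$ satisfy
\begin{equation*}
\|\tilde{\bm\theta}-\bm\theta_0\|\le C\,\|\bm\Lambda_k(\bm z,\tilde{\bm z},\tilde{\bm\theta})\|^{\alpha}
\end{equation*}
whenever $(\tilde{\bm x},\tilde{\bm\theta})\in\mathcal U$ and $\|\bm z\|,\|\tilde{\bm z}\|\le b$.
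\end{enumerate}
For these $k$, global identifiability is equivalent to statement 2 with $\mathcal U=\mathcal B$. For algebraic problems, $k^*$ is computable, and both local and global identifiability at $(\bm x_0,\bm\theta_0)$ are decidable.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

\begin{rem}
Statement 2 is sufficient at every order $k$, so $k^*$ is needed only to certify a negative answer. Solutions of class $C^{k^*+1}$ with equal outputs also give zeros of $\bm\Lambda_{k^*}$. Admitting them in Definition~\ref{def.id} therefore does not change the answer.
\end{rem}

Statement 3 shows that identifiability always comes with a stability estimate. As long as the derivatives stay bounded, small errors in the differentiated equations and outputs cause only H\"older-small errors in nearby parameters.

\subsection{Generic initial states}
\label{sec.generic}

Statement 2 is a nonlinear condition. Its linearization is expressed by the matrix $\mathcal I_k=\partial(\bar{\bm F}_k,\bar{\bm H}_k,\bm s)/\partial(\bm\theta,\bm z)$ and reads
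\begin{equation}
\rank\mathcal I_k=p+\rank\frac{\partial(\bar{\bm F}_k,\bar{\bm H}_k,\bm s)}{\partial\bm z}.
\label{eq.rank}
\end{equation}
For $\bm s=0$, this is the test of Ref.~\cite{MLBG}. It says that each $\dd\theta_i$ lies in the row space of $\mathcal I_k$. Adding rows preserves this property, so nothing is lost by differentiating $\bm F$ and $\bm h$ equally often.

\begin{thm}\label{thm.rank}
{\normalfont\textbf{(Sharp rank test)}}
Suppose Assumption~\ref{as} holds and the solution from each consistent pair is locally unique. Evaluate all Jacobians at the initial derivatives of this solution, and put $k_0=n_1+p-1$. At every point of a relatively open and dense subset of the consistent pairs:
\begin{enumerate}
\item condition \eqref{eq.rank} holds for some $k$ if and only if it holds for $k=k_0$;
\item condition \eqref{eq.rank} with $k=k_0$ implies local identifiability;
\item if $\partial\bar{\bm F}_{n_1}/\partial\bm z$ has full row rank, then local identifiability implies condition \eqref{eq.rank} with $k=k_0$.
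\end{enumerate}
For all $n_1,p\ge1$, there is a model for which $k_0$ cannot be lowered.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

For ODEs, $k_0$ is the classical order \cite{Sedoglavic}. Theorem~\ref{thm.rank} shows that neither the algebraic variables nor the index add to it. Full row rank at all orders is the quasi-regularity hypothesis under which Ref.~\cite{DJMS} bounds the index of polynomial DAEs by related rank arguments. Here it is checked at the single order $n_1$.

\section{Examples}
\label{sec.ex}

The first two examples revisit models of Ref.~\cite{MLBG} in exact arithmetic. The remaining ones concern singular initial states.

\subsection{Chemical reactor}

Consider the model
\begin{align*}
\dot x_1&=\kappa_1(c_0-x_1)-x_3,\\
\dot x_2&=\kappa_1(T_0-x_2)+\kappa_2x_3+\kappa_3(\theta-x_2),\\
0&=x_3-\kappa_5e^{-\kappa_4/x_2}x_1,
\end{align*}
with $y=x_1$, $\bm s=0$, and known positive constants. Here $k_0=2$. For $x_1,x_2>0$, the first and third equations give
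\begin{equation*}
x_3=\kappa_1(c_0-y)-\dot y,\qquad x_2=\frac{\kappa_4}{\ln(\kappa_5y/x_3)}.
\end{equation*}
The second equation then expresses $\theta$ through $(y,\dot y,\ddot y)$. The same elimination applies to the differentials, so condition \eqref{eq.rank} holds with $k=2$ at every such consistent state. The unidentifiable regions found for this sensor from floating-point ranks \cite[Fig.~2a]{MLBG} thus do not occur for $x_1,x_2>0$ in exact arithmetic.

\subsection{Pendulum equation}

The index-3 pendulum is
\begin{gather*}
\dot x_1=x_3,\quad \dot x_2=x_4,\quad \dot x_3=x_1x_5/m,\\
\dot x_4=x_2x_5/m-g,\quad 0=x_1^2+x_2^2-L^2,
\end{gather*}
with $y=\arctan(-x_1/x_2)$, $x_2<0$, and positive parameters $\bm\theta=(m,g,L)$. Scaling $m$ and $x_5$ by a common factor preserves the output. Hence, for $\bm s=0$, the model is unidentifiable and condition \eqref{eq.rank} fails at every order. However, the equations of order $2$ imply
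\begin{gather*}
L^2=x_1^2+x_2^2,\qquad L^2\ddot y=-gx_1,\\
L^2x_5=m(gx_2-x_3^2-x_4^2).
\end{gather*}
For $\bm s=\bm x$, they determine $L$, $g$, and $m$ in turn whenever $x_1x_5\ne0$. A test that omits the rows $\dd\bm s$ is therefore not necessary, even generically, for identifiability from a known initial state.

\subsection{Singular initial states}
\label{ex.singular}

Throughout this subsection, $\bm x_0=0$ and $\bm s=\bm x$.

\medskip\noindent\textbf{A false positive.}
Let $\dot x_1=1$, $0=x_2^3-\theta x_1^3$, and $y=x_1$. For each $\theta$, the unique solution is $(t,\theta^{1/3}t)$, so $\theta$ is unidentifiable. Yet at $\theta_0=0$, the third derivative of the constraint contributes the row $-6\,\dd\theta$. Condition \eqref{eq.rank} thus holds with $k=3$, with or without the rows $\dd\bm s$. The pointwise statement of \cite[Theorem 2]{MLBG} consequently needs a hypothesis such as the constant rank used in its proof.

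\medskip\noindent\textbf{A false negative.}
Let $\dot x_1=1$, $0=(x_2-\theta x_1)^3$, and $y=x_2$. All rows coming from the constraint vanish along solutions, so condition \eqref{eq.rank} fails at every point and order. Nevertheless, $\bar{\bm F}_3=0$ forces $x_2-\theta x_1=O(t^2)$ and hence $\dot y=\theta$. Theorem~\ref{thm.main} certifies identifiability with $k=3$. This also shows that the row-rank hypothesis in Theorem~\ref{thm.rank} cannot be dropped.

\medskip\noindent\textbf{Resonances.}
Let $\dot x_1=1$, $\dot x_2=x_3$, $y=x_1$, and
\begin{equation*}
0=(1-x_1)(x_1x_3-ax_2)-bx_1^2.
\end{equation*}
If $x_2=\sum_{i\ge2}\xi_it^i$, the array of order $k$ requires exactly $(i-a)\xi_i=b$ for $2\le i\le k$. With $b=1$ and $\theta=a$, the parameters that survive at order $k$ form $\R\setminus\{2,\ldots,k\}$, and these sets never stabilize. With a fixed integer $a\ge2$, $\theta=b$, and $\theta_0=0$, a smooth solution exists only for $\theta=0$. The model is then identifiable, but statement 2 of Theorem~\ref{thm.main} first holds at $k=a$. So $k^*$ has no bound in terms of dimensions and degrees.

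\medskip\noindent\textbf{Smooth models.}
For $\dot x=1$ and $y=\theta e^{-1/x^2}$, extended by zero at $x=0$, the parameter is identifiable although every output derivative vanishes at $t=0$. Theorem~\ref{thm.main} is thus false for $C^\infty$ models.

\section{Conclusion}

For analytic DAEs, finitely many derivatives of the equations characterize identifiability at each consistent initial state (Theorem~\ref{thm.main}). At generic points of models with unique solutions and full row rank, a single rank computation of order $n_1+p-1$ gives the answer (Theorem~\ref{thm.rank}).

Several problems remain. Our algorithm for $k^*$ is an exhaustive search, and we have no bound on its running time. By the resonance example, any explicit bound on $k^*$ must involve the coefficients of the model. We also give no estimate of the H\"older exponent. Finally, trajectories that coincide initially and separate at a later singular point call for a theory on prescribed time intervals.

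\appendix
\section*{Appendix: Proofs}

Let $\A$ be the ring of germs of real analytic functions along $\overline{\mathcal X}$, or the ring $\R[\bm x]$, according to the case of Assumption~\ref{as}. We use the following published results.

\begin{enumerate}
\item[(R1)] The ring $\A$ is Noetherian \cite{Frisch}. It satisfies the Jacobian criterion \cite[\S30]{Mat}: for each prime ideal $P$, there are $G_1,\ldots,G_\rho\in P$ and $\delta\notin P$ such that $\delta P\subseteq(G_1,\ldots,G_\rho)$ and $\partial\bm G/\partial\bm x$ has rank $\rho$ modulo $P$. (In the analytic case, the maximal ideals are the points of $\overline{\mathcal X}$. Their local rings are regular and closed under the partial derivatives, as the criterion requires.)
\item[(R2)] If $\FF$ has characteristic zero, every system $t\dot{\bm\eta}=M\bm\eta$ over $\FF((t))$ takes companion form after an invertible linear change of unknowns over $\FF((t))$ \cite{Katz}.
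\item[(R3)] Let $\bm\Psi$ be real and $C^\infty$ near the origin, and let $N\ge1$. Every real formal power series solution of $t^N\dot{\bm\chi}=\bm\Psi(t,\bm\chi)$ with $\bm\chi(0)=0$ is the Taylor series of a $C^\infty$ solution \cite{Kuz}, \cite[\S7]{Mal}.
\item[(R4)] If $u,v$ are analytic near a compact semianalytic set, and $v$ vanishes at all zeros of $u$ in that set, then $|v|\le C|u|^\alpha$ on it for some $C,\alpha>0$ \cite[\S6]{BM}.
\item[(R5)] First-order sentences about the ordered field $\R$ with real algebraic coefficients are decidable \cite{Tarski}.
\end{enumerate}

Write formal series as $\bm x(t)=\sum_i\bm\xi_it^i$ with $\bm\xi_0\in\mathcal X$. The \textit{$j$-jet} $(\bm\xi_0,\ldots,\bm\xi_j)$ is identified with the corresponding polynomial. The Noetherian ring $\A_j=\A[\bm\xi_1,\ldots,\bm\xi_j]$ consists of functions of $j$-jets. For $\psi\in\A$, the coefficient of $t^j$ in $\psi(\bm x(t))$ is an element of $\A_j$.

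\begin{lem}\label{lem.generic}
Let $Q$ be a prime ideal of $\A_j$. There is $\varepsilon\in\A_j\setminus Q$ such that no element of $\A_j\setminus Q$ vanishes on a nonempty relatively open subset of
\begin{equation*}
\mathcal C_0=\{\text{real $j$-jets at which $Q$ vanishes and }\varepsilon\ne0\}.
\end{equation*}
\end{lem}

\begin{proof}
Choose $\psi_1,\ldots,\psi_r\in Q$, with $r$ maximal, whose Jacobian has an $r\times r$ minor $\varepsilon\notin Q$. For each coordinate $w$ outside this minor, let $Z_w\psi$ be the determinant obtained by bordering the minor with the row $\dd\psi$ and the column of $w$. Then $Z_w$ is a derivation that annihilates the $\psi_i$, and $Z_wQ\subseteq Q$ by maximality of $r$. Where $\varepsilon\ne0$, the fields $Z_w$ span the tangent spaces of the manifold $\{\psi_1=\cdots=\psi_r=0\}$. At a point $\bm\xi\in\mathcal C_0$, all iterated derivatives of elements of $Q$ along these fields vanish. By analyticity and finite generation of $Q$, the set $\mathcal C_0$ coincides with this manifold near $\bm\xi$.

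Suppose $\psi\in\A_j$ vanishes on $\mathcal C_0$ near $\bm\xi$. Then $\psi=\sum_i g_i\psi_i$ with analytic germs $g_i$. Replace the $g_i$ by their Taylor polynomials. Taylor's formula with integral remainder, whose coefficients lie in $\A_j$ because the box is convex, gives $\psi\in Q+\mathfrak m^l$ for every $l$. Here $\mathfrak m$ is the maximal ideal of $\bm\xi$. Krull's intersection theorem in the Noetherian domain $\A_j/Q$ yields $\psi\in Q$.
\end{proof}

\noindent\textbf{PROOF OF THEOREM~\ref{thm.cons}.}
Let $\mathcal Z$ be the set of real formal series with $\bm x(0)\in\mathcal X$ and $\bm\gamma(\bm x(0))=0$. Let $\mathcal Z_k$ consist of those with $\bm F(\bm x,\dot{\bm x})=O(t^{k+1})$. The initial values of the series in $\mathcal Z_k$ form $\LL_k$.

\smallskip
\textit{Step 1: Certified families.}
Take $\bm G\in\A^\rho$, $\delta\in\A$, and partitions $\bm x_1=(\bm a_1,\bm b_1)$, $\bm x_2=(\bm a_2,\bm b_2)$ such that $\bm a=(\bm a_1,\bm a_2)$ has $\rho$ entries. Split $\bm f_1=(\bm f^a,\bm f^b)$ accordingly, and put
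\begin{equation*}
\Delta=\det\bm G_{\bm a},\qquad
\bm\Phi(\bm x)=\begin{bmatrix}\bm G(\bm x)\\ t\big(\dot{\bm b}_1-\bm f^b(\bm x)\big)\end{bmatrix}.
\end{equation*}
With $\bm b_2(t)$ fixed, $\bm\Phi=0$ is a square system in $\bm\zeta=(\bm a,\bm b_1)$, say of size $d$. Its linearization along $\bm x$ is
\begin{equation*}
\mathcal L_{\bm x}=E\,t\frac{\dd}{\dd t}+A_{\bm x}(t),\qquad E=\operatorname{diag}(0,I),
\end{equation*}
and $\mathcal L_{\bm x}(t^\lambda\bm\eta)=t^\lambda(\mathcal L_{\bm x}+\lambda E)\bm\eta$. For an integer $c\ge0$, let $T_{\bm x}(\lambda)$ be the matrix of $\mathcal L_{\bm x}+\lambda E$ on vectors of polynomials modulo $t^{c+1}$. Its entries lie in $\A_c[\lambda]$. Let $J$ be the matrix of the map $\bm\beta\mapsto t^c\bm\beta$ on constant vectors.

Let $\mathcal C$ be a set of $j$-jets defined by finitely many equations and one inequation from $\A_j$. We call $\mathcal C$ \textit{certified} if, for some choice of the data above and some integer $e\geq0$ with $j\ge2c+e$, the following hold.
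\begin{enumerate}
\item[(C1)] At every point of $\mathcal X$ with $\bm G=0$ and $\delta\Delta\ne0$, we have $\bm f_2=0$ and
$\col[\bm G_{\bm x_2}\ \ \bm G_{\bm x_1}\bm f_1]\subseteq\col(\bm G_{\bm a_2})$.
\item[(C2)] Every $\bm x\in\mathcal C$ satisfies $\bm\gamma(\bm x(0))=0$, $\ord(\delta\Delta)(\bm x)\le e$, and $\bm\Phi(\bm x)=O(t^{j+1})$.
\item[(C3)] For each real $\lambda\ge j-c$, the equation $T_{\bm x}(\lambda)Y=J$ is solvable for all $\bm x$ in an open dense subset of $\mathcal C$.
\end{enumerate}
Steps 2 and 3 show that $\bm x(0)\in\overline\LL$ for every jet $\bm x$ in a certified set.

\smallskip
\textit{Step 2: Formal solutions.}
The set $\mathcal C$ is locally compact. By Baire's theorem, the jets at which $T_{\bm x}(\lambda)Y=J$ is solvable for all integers $\lambda\ge j-c$ are dense in $\mathcal C$. Start from one such jet $\bm x$.

Suppose $\bm\Phi(\bm x)=t^i\bm\beta+O(t^{i+1})$ with $i>j$, and put $\lambda=i-c>c+e$. Choose a polynomial vector $\bm\eta$ with $(\mathcal L_{\bm x}+\lambda E)\bm\eta=t^c\bm\beta+O(t^{c+1})$. Replace $\bm\zeta$ by $\bm\zeta-t^\lambda\bm\eta$. The nonlinear terms have order at least $2\lambda\ge i+1$, so the new residual is $O(t^{i+1})$. The coefficients of degree at most $c+e$ are unchanged. Hence $T_{\bm x}$, $\bm x(0)$, and the order of $\delta\Delta$ are unchanged. Iterating gives a real formal series $\hat{\bm x}$ with $\bm\Phi(\hat{\bm x})=0$ and $(\delta\Delta)(\hat{\bm x})\ne0$. Its block $\bm b_2$ is still a polynomial.

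\smallskip
\textit{Step 3: Smooth solutions.}
Differentiating $\bm G(\hat{\bm x})=0$ shows that $\hat{\bm\zeta}$ formally solves
\begin{equation}
\begin{aligned}
\Delta\,\dot{\bm a}&=-\operatorname{adj}(\bm G_{\bm a})\big(\bm G_{\bm b_1}\bm f^b+\bm G_{\bm b_2}\dot{\bm b}_2\big),\\
\Delta\,\dot{\bm b}_1&=\Delta\,\bm f^b.
\end{aligned}
\label{eq.ode}
\end{equation}
Since $\bm b_2(t)$ is a fixed polynomial, this is an analytic system $\Delta(t,\bm\zeta)\dot{\bm\zeta}=\bm\Psi(t,\bm\zeta)$. Let $l=\ord\Delta(\hat{\bm x})$, and let $\bm\pi$ be the Taylor polynomial of $\hat{\bm\zeta}$ of degree $l+1$. Substitute $\bm\zeta=\bm\pi+t^{l+1}\bm\chi$. Then $\Delta=t^lU(t,\bm\chi)$, with $U$ analytic and $U(0,0)\ne0$, and the system becomes
\begin{equation*}
t^{2l+1}\dot{\bm\chi}=\bm\Psi/U-t^l\dot{\bm\pi}-(l+1)t^{2l}\bm\chi.
\end{equation*}
By (R3), Eq.~\eqref{eq.ode} has a smooth solution $\bm x(t)$ with Taylor series $\hat{\bm x}$.

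For small $t>0$, we have $(\delta\Delta)(\bm x(t))\ne0$. Equation~\eqref{eq.ode} then gives $\dot{\bm b}_1=\bm f^b$ and $\dd\bm G(\bm x)/\dd t=0$. Since $\bm G(\bm x(0))=0$, the function $\bm G$ vanishes along the curve, and so does $\bm f_2$ by (C1). Moreover,
\begin{equation*}
0=\bm G_{\bm a_1}(\dot{\bm a}_1-\bm f^a)+\big(\bm G_{\bm x_1}\bm f_1+\bm G_{\bm x_2}\dot{\bm x}_2\big).
\end{equation*}
The last bracket lies in $\col(\bm G_{\bm a_2})$ by (C1), and $[\bm G_{\bm a_1}\ \bm G_{\bm a_2}]$ is invertible. Hence $\dot{\bm a}_1=\bm f^a$. By continuity, Eq.~\eqref{eq.dae} also holds at $t=0$, so $\bm x(0)\in\LL$. The jets used in Step 2 are dense in $\mathcal C$, so all jets in $\mathcal C$ start in $\overline\LL$.

\smallskip
\textit{Step 4: Reduction along an ultrafilter.}
Say that $\mathcal C$ covers a series if it contains the $j$-jet of that series. It remains to prove that finitely many certified sets cover some $\mathcal Z_k$. Suppose not. Then the sets $\mathcal Z_k$, together with the complements in $\mathcal Z$ of the sets covered by each certified $\mathcal C$, have the finite intersection property. They therefore belong to an ultrafilter $\mathfrak U$ on $\mathcal Z$. We obtain a contradiction by constructing a certified set that covers a member of $\mathfrak U$.

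Let $Q\subset\bigcup_j\A_j$ consist of the functions that vanish on a member of $\mathfrak U$. It is a prime ideal. Let $\FF\supseteq\R$ be the fraction field of the quotient by $Q$. Reducing the coefficients of $\psi(\bm x(t))$ modulo $Q$ defines a ring homomorphism $\iota:\A\to\FF[[t]]$ that obeys the chain rule. Since every $\mathcal Z_k$ belongs to $\mathfrak U$,
\begin{equation}
\frac{\dd}{\dd t}\iota(\bm x_1)=\iota(\bm f_1),\qquad\iota(\bm f_2)=0.
\label{eq.univ}
\end{equation}
Apply (R1) to the prime ideal $P=\ker\iota$ to obtain $\bm G$ and $\delta$. Let $r$ be the rank of $\iota(\bm G_{\bm x_2})$ over $\FF((t))$. Choose $r$ variables $\bm a_2$ with independent columns, and complete them by variables $\bm a_1$ so that $\Delta\notin P$. Put $e=\ord\iota(\delta\Delta)$.

Differentiating $\iota(\bm G)=0$ and using Eq.~\eqref{eq.univ}, we see that $\iota(\bm G_{\bm x_1}\bm f_1)$ lies in the column space of $\iota(\bm G_{\bm x_2})$. Thus $P$ contains all minors of size $r+1$ of $[\bm G_{\bm x_2}\ \ \bm G_{\bm x_1}\bm f_1]$, as well as the entries of $\bm f_2$. At a point with $\bm G=0$ and $\delta\Delta\ne0$, all of $P$ vanishes and $\bm G_{\bm a_2}$ has rank $r$. This proves (C1).

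\smallskip
\textit{Step 5: The linearized equation.}
Let $\mathcal L$ be the operator $\mathcal L_{\bm x}$ with coefficients reduced modulo $Q$. We claim that there is $c\geq0$ such that, for all large integers $i$ and all $\bm\beta\in\FF^d$, the equation $\mathcal L\bm\eta=t^i\bm\beta$ has a solution in $t^{i-c}\FF[[t]]^d$.

Since $\iota(\bm G_{\bm a})$ is invertible over $\FF((t))$, we can eliminate the $\bm a$-components of $\bm\eta$. If any components remain, (R2) reduces their equations to one scalar equation
\begin{equation*}
\sum_{\nu}u_\nu(t)\Big(t\frac{\dd}{\dd t}\Big)^{\nu}\chi=v(t).
\end{equation*}
After multiplication by a power of $t$, the $u_\nu$ lie in $\FF[[t]]$ and do not all vanish at $0$. These reductions, and the recovery of $\bm\eta$ from $\chi$, lower orders by at most a constant independent of $i$. The scalar operator sends $t^N$ to $I(N)t^N+O(t^{N+1})$, where $I(\lambda)=\sum_\nu u_\nu(0)\lambda^\nu$ is a nonzero polynomial. Once $\ord v$ exceeds the integer roots of $I$, the equation can be solved term by term with $\ord\chi\ge\ord v$. The claim follows.

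Consequently, $T(\lambda)Y=J$ is solvable over $\FF$ for all large integers $\lambda$. Specializing $\lambda$ preserves the ranks of $T$ and $[T\ J]$, with finitely many exceptions. These ranks therefore agree over $\FF(\lambda)$. Cramer's rule gives a matrix $Y$ and a scalar $q$ over $\A_c[\lambda]$ such that
\begin{equation}
T(\lambda)Y(\lambda)\equiv q(\lambda)J,\qquad q\not\equiv0\pmod Q.
\label{eq.cramer}
\end{equation}
Only finitely many real $\lambda$ satisfy $q(\lambda)\in Q$. Fix $j\ge2c+e$ such that $j-c$ exceeds all of them.

\smallskip
\textit{Step 6: The covering.}
Apply Lemma~\ref{lem.generic} to $Q_j=Q\cap\A_j$ to obtain $\varepsilon$. Let $\kappa\in\A_j\setminus Q$ be the coefficient of $t^e$ in $(\delta\Delta)(\bm x(t))$. Define $\mathcal C$ by the vanishing of $Q_j$ and the inequation $\varepsilon\kappa\ne0$.

The ideal $Q_j$ contains $\bm\gamma(\bm\xi_0)$. By Eq.~\eqref{eq.univ} and $\iota(\bm G)=0$, it also contains the coefficients of $\bm\Phi$ up to degree $j$. This gives (C2). For each real $\lambda\ge j-c$, Lemma~\ref{lem.generic} shows that $q(\lambda)\ne0$ on an open dense subset of $\mathcal C$. Equation~\eqref{eq.cramer} then gives (C3), so $\mathcal C$ is certified. Finally, $Q_j$ is finitely generated and $\varepsilon\kappa\notin Q$, so $\mathcal C$ covers a member of $\mathfrak U$. This is the contradiction sought in Step 4. Hence $\LL_{k^*}\subseteq\overline\LL$ for some $k^*$.

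\smallskip
\textit{Step 7: Computability.}
Consider an algebraic problem and fix integers $k$ and $N$. Take the statement that $\mathcal Z_k$ is covered by at most $N$ certified sets, with all integers, degrees, and numbers of polynomials in their data at most $N$. This statement quantifies over finitely many real coefficients and jet coordinates. Conditions (C1)--(C3) are first-order, so (R5) decides it. Enumerate the pairs $(k,N)$ until it is true. The search ends by Steps 4--6, and the resulting $k$ is a valid $k^*$ by Steps 2 and 3. \QEDS

\medskip
\noindent\textbf{PROOF OF THEOREM~\ref{thm.main}.}
Form a descriptor system on $\mathcal B\times\mathcal B$ from two copies of the dynamics in Eq.~\eqref{eq.model}. Treat $\bm\theta$ and $\tilde{\bm\theta}$ as differential variables with zero derivative, and add the constraint $\bm h(\bm x,\bm\theta)=\bm h(\tilde{\bm x},\tilde{\bm\theta})$. At $t=0$, impose $(\bm x,\bm\theta)=(\bm x_0,\bm\theta_0)$ and $\bm s(\tilde{\bm x},\tilde{\bm\theta})=\bm s(\bm x_0,\bm\theta_0)$.

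This system satisfies Assumption~\ref{as}. Its set $\LL$ is $\{(\bm x_0,\bm\theta_0)\}\times\Sigma$. Its set $\LL_k$ is $\{(\bm x_0,\bm\theta_0)\}\times\Sigma_k$, where $\Sigma_k$ consists of the pairs in $\mathcal B$ that extend to real zeros of $\bm\Lambda_k$. Theorem~\ref{thm.cons} gives
\begin{equation*}
\Sigma\subseteq\Sigma_k\subseteq\overline\Sigma\qquad(k\ge k^*).
\end{equation*}
For every open $\mathcal U\subseteq\mathcal B$, the open set $\mathcal U\cap\{\tilde{\bm\theta}\ne\bm\theta_0\}$ thus meets $\Sigma$ if and only if it meets $\Sigma_k$. This proves the equivalence of statements 1 and 2, and also its global version.

Statement 3 implies statement 2 because $b$ is arbitrary. Conversely, shrink the neighborhood in statement 2 to a compact box. For each $b$, apply (R4) to $u=\|\bm\Lambda_k\|^2$ and $v=\|\tilde{\bm\theta}-\bm\theta_0\|^2$ on the compact set described in statement 3.

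For algebraic problems, Theorem~\ref{thm.cons} computes $k^*$. At this order, the local and global forms of statement 2 are first-order sentences, and (R5) decides them. \QEDS

\medskip
\noindent\textbf{PROOF OF THEOREM~\ref{thm.rank}.}
Let $\LL$ now denote the set of consistent pairs. It suffices to find, in any nonempty relatively open $\LL'\subseteq\LL$, a nonempty relatively open set on which statements 1--3 hold.

\smallskip
\textit{Step 1: A manifold of consistent pairs.}
We use a variant of geometric reduction \cite{RR}. Consider open sets $U\subseteq\mathcal B$ with $\emptyset\ne\LL\cap U\subseteq\LL'$, together with analytic submersions $\bm G$ on $U$ that vanish on $\LL\cap U$. Choose them so that $M=\{\bm G=0\}$ has least dimension.

Every analytic $\psi$ that vanishes on $\LL\cap U$ then vanishes on $M$ near each point of $\LL\cap U$. Otherwise, choose a point of $\LL\cap U$ where $\psi|_M$ has least finite order $l\geq1$. Some derivative of order $l-1$ in a chart of $M$ has nonzero differential there and vanishes on $\LL$ nearby. It would define a smaller manifold.

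Take a point of $\LL\cap U$ where $r=\rank\bm G_{\bm x_2}$ is maximal. Solutions stay in $\LL$, so $\bm G_{\bm x_1}\bm f_1+\bm G_{\bm x_2}\dot{\bm x}_2=0$ along them. Hence $\bm f_2$ and the minors of size $r+1$ of $[\bm G_{\bm x_2}\ \ \bm G_{\bm x_1}\bm f_1]$ vanish on $\LL\cap U$, and thus on $M$ near the point. There, the equation $\bm G_{\bm x_1}\bm f_1+\bm G_{\bm x_2}\bm v=0$ has an analytic solution $\bm v$ on $M$. The field $X=(\bm f_1,\bm v,0)$ is tangent to $M$, and its integral curves solve the DAE. If $r<n_2$, another choice of $\bm v$ would contradict uniqueness.

After shrinking $U$, we thus have a connected manifold $M=\LL\cap U$ on which $\rank\bm G_{\bm x_2}=n_2$ and $\bm x^{(j)}=X^j\bm x$. Below we delete from $M$ the zeros of finitely many nonzero analytic functions, which leaves an open dense subset.

\smallskip
\textit{Step 2: The order bound.}
Let $K$ be the fraction field of the analytic functions on $M$. Let $\Omega$ be the $K$-vector space with basis $\dd\theta_i$ and $\dd x_i^{(j)}$, $j\ge0$. Define an additive map $D$ on $\Omega$ by
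\begin{gather*}
D(a\omega)=(Xa)\omega+aD\omega,\\
D\,\dd\bm x^{(j)}=\dd\bm x^{(j+1)},\qquad D\,\dd\bm\theta=0.
\end{gather*}
Differentials commute with total time derivatives. The rows of $\mathcal I_k$ are therefore $\dd\bm s$, $D^j\dd\bm F$, and $D^j\dd\bm h$ for $j\le k$. Let $\Gamma$ be the span of $\dd\bm s$ and $\RR_k$ the span of the other rows. Put $\RR_{-1}=0$, $\RR_\infty=\bigcup_k\RR_k$, and
\begin{gather*}
\Omega_0=\spn(\dd\bm\theta,\dd\bm x),\qquad S=\spn(\dd\bm\theta,\dd\bm x_1),\\
W=\RR_\infty\cap\Omega_0.
\end{gather*}

Let $0\ne\omega\in W$, and let $k$ be least with $\omega\in\RR_k$. By the Leibniz rule, $\omega=\sum_{j=0}^kD^j\varrho_j$ with $\varrho_j\in\RR_0$. Set $\sigma_l=\sum_{j=l}^kD^{j-l}\varrho_j$, so that
\begin{equation}
\sigma_0=\omega,\qquad D\sigma_{l+1}=\sigma_l-\varrho_l.
\label{eq.horner}
\end{equation}
If $\sigma_l\in\Omega_0$, the right side involves only $\dd\bm\theta$, $\dd\bm x$, and $\dd\dot{\bm x}_1$. Comparing highest derivatives gives $\sigma_{l+1}\in S$. By induction, $\sigma_1,\ldots,\sigma_k\in S$.

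For $1\le l\le k$, we have $\sigma_l\in\RR_{k-l}\setminus\RR_{k-l-1}$, since otherwise $\omega=\sum_{j<l}D^j\varrho_j+D^l\sigma_l$ would lie in $\RR_{k-1}$. So these $k$ forms are independent, and $k\le\dim S=k_0+1$. In case of equality, they span $S$, and then $S\subseteq\RR_{k_0}$. We conclude that $W\subseteq\RR_{k_0}$ or $S\subseteq\RR_{k_0}$. Since $\Gamma\subseteq\Omega_0$, in both cases
\begin{equation}
\dd\bm\theta\subset\RR_\infty+\Gamma
\label{eq.generic}
\end{equation}
is equivalent to $\dd\bm\theta\subset W+\Gamma$ and to $\dd\bm\theta\subset\RR_{k_0}+\Gamma$.

\smallskip
\textit{Step 3: Statement 1.}
Extend a basis $\{\nu_i\}$ of $W\cap S$ by forms $\{\omega_i\}$ to a basis of $W$. The $\dd\bm x_2$-parts of the $\omega_i$ are independent. We have $\dd\bm f_2,\dd\bm h\subset W$ and $D\nu_i\in W+\spn(\dd\bm F_1)$. Delete the zeros of all denominators in these bases and relations, and the points where those $\dd\bm x_2$-parts become dependent.

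Applying $D$ repeatedly expresses every row $D^j\dd\bm F$ and $D^j\dd\bm h$, with analytic coefficients, through the forms $\nu_i$, $D^l\omega_i$, and $D^l\dd\bm F_1$. For $l\ge1$, the $\dd\bm x^{(l)}$-parts of $D^l\omega_i$ and $D^{l-1}\dd\bm F_1$ are independent at each remaining point. At such a point, any real combination of rows that involves only $\dd\bm\theta$ and $\dd\bm x$ is therefore a combination of the $\nu_i$ and $\omega_i$.

Delete also the points where the spanning sets of $W+\Gamma$ and $\RR_{k_0}+\Gamma$, with or without $\dd\bm\theta$ adjoined, drop rank. At a remaining point, condition \eqref{eq.rank} for any $k$ implies $\dd\bm\theta\subset W+\Gamma$ over $K$. By Step 2, this implies condition \eqref{eq.rank} for $k_0$. Statement 1 follows, and both of its conditions are equivalent to Eq.~\eqref{eq.generic}.

\smallskip
\textit{Step 4: Statement 2.}
This is the argument of Ref.~\cite{HK} on $M$. Choose $l$ such that the differentials of $\bm Y=(\bm h,X\bm h,\ldots,X^l\bm h)$ span all $\dd(X^j\bm h)$ over $K$. Delete the points where $\bm Y$, $(\bm Y,\bm s)$, or $(\bm Y,\bm s,\bm\theta)$ drops rank. Near a remaining point, every $X^j\bm h$ is constant on the fiber of $(\bm Y,\bm s)$. The outputs are analytic in time, so this fiber coincides locally with $\Sigma$. The system is thus locally identifiable exactly when $(\bm Y,\bm s,\bm\theta)$ and $(\bm Y,\bm s)$ have equal rank.

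Let $\mathcal N\subset\Omega$ be the kernel of the pullback to $M$, which sends $\dd\bm x^{(j)}$ to $\dd(X^j\bm x)$. The pullback annihilates $D^j\dd\bm F$ and sends $D^j\dd\bm h$ to $\dd(X^j\bm h)$. Local identifiability is therefore equivalent to
\begin{equation}
\dd\bm\theta\subset\RR_\infty+\Gamma+\mathcal N,
\label{eq.true}
\end{equation}
which follows from Eq.~\eqref{eq.generic}.

\smallskip
\textit{Step 5: Statement 3.}
We first show that the rows $D^j\dd\bm F$, $j\ge0$, are independent over $K$ modulo $\dd\bm\theta$. Otherwise, take a relation of least order $k$. The hypothesis gives $k>n_1$. Working modulo $\dd\bm\theta$, write the relation as $\sum_{j\le k}D^j\varrho_j=0$, with $\varrho_j\in\spn(\dd\bm F)$ and $\varrho_k\neq0$. Equation~\eqref{eq.horner} with $\omega=0$ gives $\sigma_1,\ldots,\sigma_k\in\spn(\dd\bm x_1)$. The rows of order less than $k$ are independent, and the highest row order in $\sigma_l$ is exactly $k-l$. So the $\sigma_l$ are independent, which contradicts $k>n_1$.

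Next apply Theorem~\ref{thm.cons}, with $\dot{\bm\theta}=0$ appended and no initial constraint, on a small box in $U$ that meets $M$. For some $k$, every real zero of $\bar{\bm F}_k$ over this box satisfies $\bm G=0$. On a nonempty open subset of $M$ in this box, $\dd\bar{\bm F}_k$ has full row rank. Near the corresponding jets, the zero set of $\bar{\bm F}_k$ is a manifold with tangent space $\ker\dd\bar{\bm F}_k$. Hence $\dd\bm G$ lies in the row space of $\dd\bar{\bm F}_k$ on that open set, and therefore over $K$.

Let $\RR^F\subseteq\mathcal N\cap\RR_\infty$ be the span of all $D^j\dd\bm F$. It is invariant under $D$ and contains $\dd\bm G$. Since $\rank\bm G_{\bm x_2}=n_2$, the highest-order parts of $D^j\dd\bm G$ and $D^{j-1}\dd\bm F_1$ span $\dd\bm x^{(j)}$ for each $j\ge1$. Every element of $\mathcal N$ is thus congruent modulo $\RR^F$ to an element of $\mathcal N\cap\Omega_0=\spn(\dd\bm G)$. It follows that $\mathcal N=\RR^F$, so Eq.~\eqref{eq.true} implies Eq.~\eqref{eq.generic}.

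\smallskip
\textit{Step 6: Sharpness.}
Take $\bm s=0$, $y=x_1$, and the ODE
\begin{equation*}
\dot x_i=x_{i+1}\ \ (i<n_1),\qquad\dot x_{n_1}=\sum_{l=1}^p\theta_lx_1^l.
\end{equation*}
The identity $y^{(n_1)}=\sum_l\theta_ly^l$ determines $\bm\theta$ whenever $y$ is nonconstant. By statement 3, condition \eqref{eq.rank} holds generically for $k=k_0$. Now let $k<k_0$, and vary $\bm\theta$ with the initial state fixed. Only the output derivatives $y^{(j)}(0)$ with $n_1\le j\le k$ can change, and there are at most $p-1$ of them. Some nonzero variation of $\bm\theta$ thus extends to a vector in $\ker\mathcal I_k$, and condition \eqref{eq.rank} fails. \QEDS

\end{document}
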